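# Generalized taut strings via projections onto intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider fitting a vector to $n$ ordered observations by minimizing a sum of convex losses plus a weighted total variation penalty. Dümbgen and Kovac (2009) showed that, for regular losses, a noniterative algorithm finds a minimizer whose local extrema are the least pronounced among all vectors in a certain tube. We give a short proof. The fit is obtained by projecting one number successively onto $n$ intervals, first forwards and then backwards. The intervals are those of Johnson's (2013) dynamic programme, but they are defined here so that the optimality conditions hold by construction, without value functions or a duality theorem. The extremal property follows from one chain of inequalities. We also show that the original algorithm computes exactly this fit, and we recover its version for quantiles.

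## 1. Introduction

Let $Y_1,\ldots,Y_n$, $n\ge 2$, be responses observed at design points $x_1<\cdots<x_n$. A regression function may be estimated at these points by a vector $\boldsymbol f\in\mathbb R^n$ minimizing

$$T(\boldsymbol f):=\sum_{i=1}^n R_i(f_i)+\sum_{k=1}^{n-1}\lambda_k|f_{k+1}-f_k|. \tag{1}$$

The losses $R_i:\mathbb R\to\mathbb R$ are convex and depend on the data, and the weights $\lambda_k$ are positive.

**Example I (means).** For $R_i(z)=(z-Y_i)^2/2$ the minimizer is the slope of a taut string; see Mammen and van de Geer (1997) and Davies and Kovac (2001). It has the fewest modes compatible with the tube around the string; see also Bauer et al. (2017).

**Example II (quantiles).** For $0<\beta<1$, the loss $R_i(z)=\max\{(1-\beta)(z-Y_i),\,\beta(Y_i-z)\}$ leads to an estimate of the $\beta$-quantile curve. Now $T$ may have many minimizers.

Dümbgen and Kovac (2009), cited below as DK, carried the taut string method over to general losses. Their main result is that their Algorithm I returns a minimizer of $T$ (DK, Section 3.1) whose local extrema are optimal (DK, Theorem 3.2). Strict convexity is not required, and this allows them to treat Example II as well (DK, Theorem 4.2). Their proof tracks several invariants of two candidate vectors through three kinds of modification. The extremal property is then read off by inspecting the algorithm.

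The simplest route to a minimizer that we know of is the dynamic programme of Johnson (2013). It is explained by Tibshirani (undated) and extended by Kolmogorov, Pock and Rolinek (2016) and by Yu, Chen and Li (2020). One introduces the partial minima of $T$, solves the inner minimization in Bellman's recursion, shows that the result is convex with a truncated derivative, and justifies backtracking. Mo, Shalev-Shwartz and Shártov (2024) reach the same recursion through Fenchel duality, and they note informally its kinship with the taut string. Condat (2013) and Lu and Hochbaum (2021) derive other algorithms from the optimality conditions. Chatterjee and Ghoshal (2026) give min–max formulae for the smallest and the largest minimizer. These results do not yield the theorem of DK, because an arbitrary minimizer need not have the extremal property. For the full theorem we know of no earlier proof besides the original one.

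Our purpose is to prove the full theorem with less work. The recursion (4) below and the backward pass are due to Johnson and to Kolmogorov et al., and so is the idea of the operation count. We add three things.

* Written as in (4), the recursion makes the optimality conditions telescope. All four steps of the dynamic programming argument can then be omitted.
* A forward pass selects a minimizer for which the extremal property has a direct proof, independent of any implementation.
* The two candidate vectors of DK have a closed form, which replaces their invariants.

Section 2 contains the optimality conditions, Section 3 the construction and the main theorem, and Section 4 the application to quantiles. The proofs are collected in Section 5 and use no result of DK. Their approximation and consistency theorems are not treated here.

## 2. The setting

### 2.1. Optimality conditions

Put $\lambda_0:=\lambda_n:=0$. A *segment* of a vector is a maximal index interval on which it is constant. A segment other than $\{1,\ldots,n\}$ is a *local maximum* (*local minimum*) if its value is above (below) that of each adjacent segment.

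The only tool from optimization that we need is the following standard form of the Karush–Kuhn–Tucker conditions.

**Lemma 2.1** *Let $r_i$ be a subgradient of $R_i$ at $f_i$ for $1\le i\le n$, and suppose that the sums $s_k:=r_1+\cdots+r_k$ satisfy*

$$|s_k|\le\lambda_k\qquad(1\le k\le n), \tag{2}$$

$$s_k\,(f_{k+1}-f_k)=\lambda_k|f_{k+1}-f_k|\qquad(1\le k<n). \tag{3}$$

*Then $\boldsymbol f$ minimizes $T$. Every other minimizer satisfies these hypotheses with the same numbers $r_i$.*

### 2.2. Monotone stretches

The link to isotonic regression (DK, Theorem 2.4) is not needed later. We record it because it can be proved without any characterization of minimizers.

**Proposition 2.2** *Let $\boldsymbol f$ minimize $T$. If $1<j\le k<n$, $\lambda_{j-1}=\cdots=\lambda_k$ and $f_{j-1}<f_j\le\cdots\le f_k<f_{k+1}$, then $(f_i)_{i=j}^k$ minimizes $\sum_{i=j}^kR_i(h_i)$ subject to $h_j\le\cdots\le h_k$. The same holds with the order of the values reversed.*

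## 3. The case of regular losses

In this section each $R_i$ is differentiable, and $R_i'$ is a continuous nondecreasing map of $\mathbb R$ onto $\mathbb R$. These are Conditions (A.1) and (A.3) of DK. As in their paper, $\underline M_{jk}(t)$ and $\overline M_{jk}(t)$ denote the smallest and the largest solution $z$ of

$$R'_{jk}(z):=\sum_{i=j}^kR_i'(z)=t.$$

### 3.1. The construction and the main theorem

Let $D_0:=0$, and let $P_0$ be the identity. For $k=1,\ldots,n$ define

$$\begin{aligned}
D_k(z)&:=D_{k-1}(P_{k-1}z)+R_k'(z),\\
I_k=[a_k,b_k]&:=\{z:|D_k(z)|\le\lambda_k\},\\
P_kz&:=\text{the point of $I_k$ nearest to $z$}.
\end{aligned} \tag{4}$$

By induction, $D_{k-1}\circ P_{k-1}$ is continuous, nondecreasing and bounded, so $D_k$ is continuous, nondecreasing and onto. Hence $I_k$ is indeed a nonempty compact interval, and

$$D_k(a_k)=-\lambda_k,\qquad D_k(b_k)=\lambda_k. \tag{5}$$

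Now take any $u_0\in\mathbb R$ and project forwards, then backwards:

$$u_k:=P_ku_{k-1}\quad(1\le k\le n),\qquad \hat f_n:=u_n,\qquad \hat f_k:=P_k\hat f_{k+1}\quad(n>k\ge1). \tag{6}$$

Each pass moves only when it is forced to. In the theory of hysteresis such a motion is called a play operator (Krasnosel'skii and Pokrovskii, 1989).

**Theorem 3.1**

**(a)** *The vector $\hat{\boldsymbol f}$ satisfies (2) and (3) with $r_i=R_i'(\hat f_i)$. In particular, it minimizes $T$.*

**(b)** *Let $\boldsymbol h\in\mathbb R^n$ satisfy $\bigl|\sum_{i=1}^kR_i'(h_i)\bigr|\le\lambda_k$ for $1\le k\le n$. Then*

$$\max_{i\in J}h_i\ge\max_{i\in J}\hat f_i\quad\text{for each local maximum $J$ of }\hat{\boldsymbol f},$$

$$\min_{i\in J}h_i\le\min_{i\in J}\hat f_i\quad\text{for each local minimum $J$ of }\hat{\boldsymbol f}.$$

**(c)** *One can compute $\hat{\boldsymbol f}$ with fewer than $4n$ evaluations of the functions $\underline M_{jk}$, $\overline M_{jk}$ and $O(n)$ further operations.*

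The local maxima and minima of $\hat{\boldsymbol f}$ alternate. So by (b), $\boldsymbol h$ rises and falls at least as often as $\hat{\boldsymbol f}$ and has at least as many local extrema. In Example I an evaluation takes constant time once the partial sums of the $Y_i$ are stored, and (c) gives running time $O(n)$.

Part (b) depends on the choice of minimizer. Let $n=2$, $\lambda_1=1$ and $R_1'(z)=z$, and let $R_2'$ equal $-1$ precisely on $[2,3]$. The minimizers are the vectors $(1,t)$ with $2\le t\le3$. Only $t=2$ satisfies (b), and this is the value chosen by the forward pass.

### 3.2. The relation to Algorithm I

Theorem 3.1 is complete as it stands. To obtain its conclusions for the very algorithm of DK, we recall that algorithm.

After step $K$ it holds two vectors $\boldsymbol f,\boldsymbol g\in\mathbb R^K$. Let $k_o$ be the length of their common initial part, and let $\Lambda_o:=\sum_{i\le k_o}R_i'(f_i)$. Step 1 sets $f_1=\underline M_{11}(-\lambda_1)$ and $g_1=\overline M_{11}(\lambda_1)$. Step $K+1$ builds the next pair $\tilde{\boldsymbol f},\tilde{\boldsymbol g}$ in three stages.

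**(G)** Form $\tilde{\boldsymbol g}$ by appending $\overline M_{K+1,K+1}(\lambda_{K+1}-\lambda_K)$ to $\boldsymbol g$. While the last segment of $(\tilde g_i)_{i>k_o}$ is lower than the preceding one, merge the two into $\{j+1,\ldots,K+1\}$ and assign the value $\overline M_{j+1,K+1}(\lambda_{K+1}-\tau)$. Here $\tau=\lambda_j$ if $j>k_o$, and $\tau=\Lambda_o$ if $j=k_o$.

**(F)** Form $\tilde{\boldsymbol f}$ from $\boldsymbol f$ likewise, with $\underline M$, $-\lambda$ and "higher" in place of $\overline M$, $\lambda$ and "lower".

**(X)** If $\tilde g_{k_o+1}<\tilde f_{k_o+1}$ and $\tilde{\boldsymbol f}$ is nonconstant beyond $k_o$, put $k:=k_o$ and repeat the following while $\tilde g_{k+1}<\tilde f_{k+1}$. Copy the first segment $\{k+1,\ldots,j\}$ of $(\tilde f_i)_{i>k}$ into $\tilde{\boldsymbol g}$, give all later entries of $\tilde{\boldsymbol g}$ the value $\overline M_{j+1,K+1}(\lambda_{K+1}+\lambda_j)$, and put $k:=j$. If instead $\tilde{\boldsymbol g}$ is the nonconstant vector, use the mirror image of this rule.

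After step $n$ the output is the common part of $\boldsymbol f$ and $\boldsymbol g$, continued by a constant $r$ if $k_o<n$. This constant is the point of $[f_{k_o+1},g_{k_o+1}]$ nearest to $f_{k_o}$, or any point of that interval if $k_o=0$.

**Proposition 3.2** *After step $K$ of Algorithm I,*

$$[f_i,g_i]=P_iP_{i+1}\cdots P_K(\mathbb R)\qquad(1\le i\le K). \tag{7}$$

*The output is the vector $\hat{\boldsymbol f}$ of (6) for a suitable $u_0$.*

## 4. The case of quantile losses

For Example II we use the smoothed rank losses of DK. Let $Y_{(1)}\le\cdots\le Y_{(n)}$ be the ordered responses, and let $(Z_i)$ be a permutation of $1,\ldots,n$ with $Y_i=Y_{(Z_i)}$. Let $\tilde T$ be the functional (1) for regular losses $\tilde R_i$ given by

$$\tilde R_i'(z):=\min\{\max(z-Z_i+1,0),1\}-\beta+\min(z,0)+\max(z-n,0).$$

**Theorem 4.1** *Every minimizer $\hat{\boldsymbol g}$ of $\tilde T$ lies in $(\beta,n-1+\beta)^n$, and the vector with entries $Y_{(\lceil\hat g_i\rceil)}$ minimizes $T$ in Example II. Such a vector can be computed in time $O(n\log n)$.*

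The reason is that the same numbers $r_i$ serve in Lemma 2.1 for both problems. The running time is the one stated by DK. Kolmogorov et al. (2016) achieve $O(n\log\log n)$ by a more elaborate method.

## 5. Proofs

**Proof of Lemma 2.1.** By (2), $s_n=0$. Summation by parts therefore gives, for every $\boldsymbol h\in\mathbb R^n$,

$$T(\boldsymbol h)=\sum_{i=1}^n\bigl(R_i(h_i)-r_ih_i\bigr)+\sum_{k=1}^{n-1}\bigl(\lambda_k|h_{k+1}-h_k|-s_k(h_{k+1}-h_k)\bigr).$$

The $i$-th term of the first sum is minimal exactly when $r_i$ is a subgradient of $R_i$ at $h_i$. The $k$-th term of the second sum is nonnegative by (2), and it vanishes exactly when $\boldsymbol h$ satisfies (3) at $k$. So $\boldsymbol f$ minimizes every term, and any other minimizer of $T$ must do the same. □

**Proof of Proposition 2.2.** Given $h_j\le\cdots\le h_k$, replace $f_i$ by $(1-t)f_i+th_i$ for $j\le i\le k$. For small $t>0$ the entries $j-1,\ldots,k+1$ remain nondecreasing, so their contribution to the penalty is still $\lambda_k(f_{k+1}-f_{j-1})$. By optimality and convexity,

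$$\sum_{i=j}^kR_i(f_i)\le(1-t)\sum_{i=j}^kR_i(f_i)+t\sum_{i=j}^kR_i(h_i),$$

which is the claim. The nonincreasing case is symmetric. □

**Proof of Theorem 3.1 (a).** Since $P_{k-1}\hat f_k=\hat f_{k-1}$ for $k>1$, the recursion (4) telescopes to

$$D_k(\hat f_k)=\sum_{i=1}^kR_i'(\hat f_i)=s_k. \tag{8}$$

Thus (2) just says that $\hat f_k\in I_k$. If $\hat f_{k+1}>\hat f_k=P_k\hat f_{k+1}$, then $\hat f_k=b_k$, and $s_k=\lambda_k$ by (5). If $\hat f_{k+1}<\hat f_k$, then $\hat f_k=a_k$ and $s_k=-\lambda_k$. This is (3). □

**Proof of Theorem 3.1 (b).** Let $J=\{j,\ldots,k\}$ be a local maximum with value $c$, and suppose that $h_i<c$ for all $i\in J$. If $j>1$, then $P_{j-1}c=\hat f_{j-1}<c$, so $b_{j-1}<c$. Choose $z<c$ such that $z\ge h_i$ for all $i\in J$ and, if $j>1$, also $z\ge b_{j-1}$.

Write $\sigma_i:=\sum_{l\le i}R_l'(h_l)$. The inequality $\sigma_{i-1}\le D_{i-1}(P_{i-1}z)$ holds for $i=j$, where its right side is $\lambda_{j-1}$. Whenever it holds for some $i\in J$, adding $R_i'(h_i)\le R_i'(z)$ gives

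$$-\lambda_i\le\sigma_i\le D_i(z)\le D_i(c)\le\lambda_i .$$

Hence $P_iz=z$, and the inequality passes to $i+1$. Consequently $z\in I_i$ for all $i\in J$.

But then (6) could not have moved up to $c$. If $k<n$, we get $c=P_k\hat f_{k+1}\le\max(\hat f_{k+1},z)<c$. If $k=n$, then $j>1$ and $u_{j-1}\le b_{j-1}\le z$, so $c=P_n\cdots P_ju_{j-1}\le z<c$. Both are contradictions. Local minima are symmetric. □

**Proof of Theorem 3.1 (c).** It suffices to compute the intervals $I_k$. At time $K\in\{0,\ldots,n-1\}$, give each $z\in\mathbb R$ the label $(j,\tau)$, where $j$ is the last index in $\{1,\ldots,K\}$ with $z\notin I_j$, or $0$ if there is none, and $\tau:=D_j(P_jz)=\pm\lambda_j$. Unwinding (4) gives

$$D_{K+1}(z)=\tau+R'_{j+1,K+1}(z). \tag{9}$$

Passing to time $K+1$ gives new labels to the two half-lines outside $I_{K+1}$ and changes no other label. So the points with a given label form an interval. Call the closures of the nondegenerate ones *cells*, and keep them in a sorted list. They cover $\mathbb R$, and by continuity (9) holds on each cell.

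To find $b:=b_{K+1}$, scan the cells from right to left, computing for each

$$m:=\overline M_{j+1,K+1}(\lambda_{K+1}-\tau).$$

By (9), a point $z$ of the cell satisfies $z\le b$ if and only if $z\le m$. If $m$ lies to the left of the cell, so does $b$; discard the cell and continue. Otherwise $b$ is at least the left endpoint. It is also below the right endpoint, which is infinite or belongs to the cell just discarded. The equivalence then gives $b=m$.

The mirror image of this scan finds $a_{K+1}$. If $K+1<n$, trim the outermost remaining cells to $I_{K+1}$, drop them if they become degenerate, and attach the two new half-lines.

Each evaluation either discards a cell or ends one of the $2n$ scans. Only $2n-1$ cells are ever created. □

**Proof of Proposition 3.2.** For $K=1$, (7) is clear. Assume it for some $K<n$, and put $f_{K+1}:=-\infty$ and $g_{K+1}:=\infty$. The image of an interval under $P_i$ is its intersection with $I_i$, or a single point if that intersection is empty. Also $a_i<b_i$ for $i<n$, by (5). Hence $k_o<K$, and

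$$[f_i,g_i]=I_i\cap\cdots\cap I_K\quad(k_o<i\le K),\qquad I_{k_o}\cap(f_{k_o+1},g_{k_o+1})=\emptyset\quad\text{if }k_o\ge1. \tag{10}$$

So the cells at time $K$ are the following:

* the nondegenerate intervals $[g_j,g_{j+1}]$ and $[f_{j+1},f_j]$ with $k_o<j\le K$, labelled $(j,\lambda_j)$ and $(j,-\lambda_j)$ respectively;
* the central cell $[f_{k_o+1},g_{k_o+1}]$, labelled $(k_o,\Lambda_o)$. Indeed, for $k_o\ge1$ we have $\tau=D_{k_o}(f_{k_o})$, which telescopes to $\Lambda_o$ as in (8).

Write $a:=a_{K+1}$ and $b:=b_{K+1}$. We must show that $\tilde f_i$ and $\tilde g_i$ are the projections of $a$ and $b$ onto $[f_i,g_i]$. This is trivial for $i\le k_o$, so let $k_o<i\le K+1$.

By the list of cells, (G) is the scan for $b$ from the previous proof, halted at the central cell at the latest. If $b\ge f_{k_o+1}$, it therefore gives $\tilde g_i=\min(g_i,b)$, as required. Likewise, (F) gives the required $\tilde f_i=\max(f_i,a)$ if $a\le g_{k_o+1}$. When both conditions hold, $\tilde{\boldsymbol f}\le\tilde{\boldsymbol g}$ and (X) does nothing.

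Otherwise, by symmetry, let $b<f_{k_o+1}$. Since $a\le b$, the vector $\tilde{\boldsymbol f}$ is already correct. Beyond $k_o$ it retains all segments of $\boldsymbol f$ above $b$ and ends with the value $a$, so it is nonconstant there. Stage (G) has left $\tilde{\boldsymbol g}$ constant beyond $k_o$, with a value below $f_{k_o+1}=\tilde f_{k_o+1}$. Now (X) resumes the scan for $b$ in the cells $[f_{j+1},f_j]$. Its test $m<\max(f_{j+1},a)$ agrees with the test $m<f_{j+1}$ of the scan, because $m=b\ge a$ when the latter fails. So (X) ends with $\tilde g_i=\max(f_i,b)$, as required. This proves (7).

Finally let $K=n$. By (6) and (7), $\hat f_i\in[f_i,g_i]$, so $\hat{\boldsymbol f}$ agrees with the output for $i\le k_o$. If $k_o<n$, then (10) holds again. Successive projections onto intervals with a common point amount to the projection onto their intersection. Thus, for all $i>k_o$, $\hat f_i=u_n$ is the point of $[f_{k_o+1},g_{k_o+1}]$ nearest to $u_{k_o}$. If $k_o\ge1$, this point is $r$, because $u_{k_o}$ and $f_{k_o}$ both belong to $I_{k_o}$, which lies on one side of that interval by (10). If $k_o=0$, take $u_0=r$. □

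**Proof of Theorem 4.1.** By Theorem 3.1 (a) and the last assertion of Lemma 2.1, $\hat{\boldsymbol g}$ satisfies (2) and (3) with $r_i:=\tilde R_i'(\hat g_i)$.

On a segment $\{j,\ldots,k\}$ where $\hat{\boldsymbol g}$ is largest, we get $r_j+\cdots+r_k=-\lambda_{j-1}-\lambda_k$. If the value there were at least $n-1+\beta$, all these $r_i$ would be nonnegative. This forces $j=1$, $k=n$ and $r_i=0$ for all $i$, although $r_i\ge1-\beta$ for the index with $Z_i=1$. The lower bound $\beta$ is symmetric.

Now let $q_i:=\lceil\hat g_i\rceil$ and $f_i:=Y_{(q_i)}$. We always have $-\beta\le r_i\le1-\beta$. If $Y_i<f_i$, then $Z_i\le q_i-1<\hat g_i$, so $r_i=1-\beta$. If $Y_i>f_i$, then $Z_i-1\ge q_i\ge\hat g_i$, so $r_i=-\beta$. Thus $r_i$ is a subgradient of $R_i$ at $f_i$. Every jump of $\boldsymbol f$ is a jump of $\hat{\boldsymbol g}$ in the same direction, so (3) carries over. By Lemma 2.1, $\boldsymbol f$ minimizes $T$.

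For the running time, fix $j\le k$, put $\ell:=k-j+1$, and let $z_1<\cdots<z_\ell$ be the ordered values of $Z_j,\ldots,Z_k$. The function $\tilde R'_{jk}(z)+\ell\beta$ equals $\ell z$ for $z\le0$ and $\ell(z-n+1)$ for $z\ge n$. In between, it rises linearly from $q-1$ to $q$ on $[z_q-1,z_q]$, $1\le q\le\ell$, and is flat elsewhere. Each evaluation in Theorem 3.1 (c) therefore needs at most one order statistic $z_q$.

These are supplied by a wavelet tree (Gagie, Puglisi and Turpin, 2009). Halve the range $\{1,\ldots,n\}$ recursively. At each node store the subsequence of $(Z_i)$ with values in its range, together with running counts of the entries in the lower half. This takes time $O(n\log n)$, as does sorting the $Y_i$. Two of the counts turn a request for the $q$-th smallest entry of an index interval into a request of the same kind at one child. So each of the fewer than $4n$ evaluations takes time $O(\log n)$. □

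## References

Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017). Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. *Found. Comput. Math.* **17**, 1–33.

Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

Condat, L. (2013). A direct algorithm for 1-D total variation denoising. *IEEE Signal Process. Lett.* **20**, 1054–1057.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3**, 41–75. arXiv:0803.2931.

Gagie, T., Puglisi, S. J. and Turpin, A. (2009). Range quantile queries: another virtue of wavelet trees. *Lecture Notes in Comput. Sci.* **5721**, 1–6.

Johnson, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.* **22**, 246–260.

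Kolmogorov, V., Pock, T. and Rolinek, M. (2016). Total variation on a tree. *SIAM J. Imaging Sci.* **9**, 605–636.

Krasnosel'skii, M. A. and Pokrovskii, A. V. (1989). *Systems with Hysteresis.* Springer, Berlin.

Lu, C. and Hochbaum, D. S. (2021). A unified approach for a 1D generalized total variation problem. *Math. Program.*, doi:10.1007/s10107-021-01633-2.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25**, 387–413.

Mo, K.-C., Shalev-Shwartz, S. and Shártov, N. (2024). Untangling lariats: subgradient following of variationally penalized objectives. arXiv:2405.04710.

Tibshirani, R. J. (undated). Dynamic programming for total variation denoising, explained. Note, www.stat.berkeley.edu/~ryantibs/papers/tvdp.pdf.

Yu, Z., Chen, X. and Li, X. (2020). A dynamic programming approach for generalized nearly isotonic optimization. arXiv:2011.03305.
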